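\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\Id}{\mathrm{Id}}

\title{\bf Small divisors and minimax rates in quantile regression on inactivity time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantile inactivity time at a horizon $t$ measures the time lost before $t$ by subjects who have failed by then. Regression models for it are fitted at a few levels $\lambda_1,\dots,\lambda_k$ while the horizon varies. We determine how much such a model says about the levels between and below these. We assume that the lifetime distribution functions have H\"older smoothness $\alpha>1$ and positive densities, and that the horizons fill an interval longer than the largest modeled quantile. For every finite set of levels we find, up to constants, the largest error at the other levels that is compatible with an error $\epsilon$ at the modeled ones. It is always of larger order than $\epsilon$, and it is governed by rational approximation to the ratios of the numbers $\log(1-\lambda_j)$. We then assume only that the modeled quantiles are $\gamma$-H\"older in $d$ covariates, $\gamma\le1$, under independent right censoring. When the ratios have a finite simultaneous approximation exponent $\nu$, we obtain the minimax rate for the quantile process at a covariate value within a factor $(\log n)^2$. Its exponent, along the worst sample sizes, is $\gamma/\{2\gamma+d+(\nu d-2\gamma)_+/\alpha\}$. Hence some choice of $k$ levels retains the usual nonparametric exponent if and only if $k\ge1+d/(2\gamma)$. For $\gamma=1$ the quartiles lose it when $d\ge3$. When $d=2$ they retain it if and only if $\log_23$ has irrationality exponent $2$.
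\end{abstract}

\section{Introduction}

Survival studies can be summarized by hazards, by survival probabilities, by the time that remains after a landmark, or by the time lost before it. The last of these is the inactivity time $t-T$ of a subject whose event time $T$ precedes a horizon $t$ (Nanda et al., 2003). Balmert and Jeong (2017) studied its quantiles. Balmert, Li, Peng and Jeong (2020) introduced a log-linear regression model for them and gave root-$n$ asymptotic theory for a censoring-weighted estimator. They suggest following the fit as the horizon advances, and their application reports the three quartiles at several horizons.

Their theory concerns the levels at which the model is assumed. We ask how far its conclusions can be extended to the other levels. In ordinary quantile regression, finitely many quantiles only bracket the rest. Inactivity time is different. Its $\lambda$-quantile $\theta$ at horizon $t$ satisfies $F(t-\theta)=(1-\lambda)F(t)$, where $F$ is the distribution function of $T$. Each quantile thus links two values of $F$, and links at different horizons can be chained. A few levels may then determine all the others, but errors accumulate along the chains.

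We give two answers, both for smooth distributions and a sufficiently long interval of horizons. The first is the exact order of this accumulation, for every finite set of levels. For two groups it shows that quartile coefficients of size $n^{-1/2}$ at every horizon are compatible with a coefficient of size $n^{-1/3}$ at another level, even when the densities are Lipschitz. The second is a lower bound for all estimators that use the censored observations, in the regression model where the modeled quantiles are H\"older functions of the covariates. Under a Diophantine condition, which holds for all rational levels that identify the distribution, we construct an estimator that attains the bound up to $(\log n)^2$. The rate has a phase transition. With enough suitably chosen levels, the unmodeled quantiles have the same rate exponent as if they had been modeled. With too few levels, every estimator loses a power of $n$.

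Quantile regression (Koenker and Bassett, 1978) has been developed for censored lifetimes (Peng and Huang, 2008) and for residual life (Jung et al., 2009). The closest work to ours concerns characterization. Gupta and Langford (1984) showed that one median residual life function need not determine a distribution. Song and Cho (1995) showed that two percentile residual life functions determine a continuous, strictly increasing distribution function when $\log(1-\lambda_1)/\log(1-\lambda_2)$ is irrational; see also Lin (2009), and Nair and Vineshkumar (2011) for reversed residual life. These are uniqueness results, and we know of no earlier stability bound or minimax rate for the problem. Diophantine approximation also governs the rates in boxcar deconvolution (Johnstone and Raimondo, 2004), a linear problem in white noise. Here the coordinate in which the problem becomes a convolution is itself the unknown. We borrow two ideas from dynamics: nearly resonant frequencies are widely separated (R\"ussmann, 1975), and an unknown coordinate can be found by repeated linearization, as for commuting circle maps (Moser, 1990).

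Section 2 introduces the model and its small divisors. Section 3 presents the stability theorem, the estimator and the minimax bounds. Section 4 compares choices of levels, and Section 5 specializes to the quartile analysis of Balmert et al.\ (2020). Section 6 concludes. The proofs are in the appendices.

\section{Quantile Inactivity Time Curves}

For a continuous distribution function $F$, the $\lambda$-quantile of $t-T$ given $T\le t$ is
\[
\theta_{\lambda|t}(F)=t-F^{-1}\{(1-\lambda)F(t)\}.
\]
Fix levels $0<\lambda_1<\dots<\lambda_k<1$ and times $0<t_*<t_1<t_0$. The horizon ranges over the window $\cW=[t_1,t_0]$. For $\alpha>1$, the $C^\alpha$ norm of a function is the largest of the sup norms of its derivatives of order less than $\alpha$ and the H\"older constant, with exponent $\alpha-\lceil\alpha\rceil+1$, of the last of them. Let $\cF$ be the class of continuous lifetime distribution functions such that
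\begin{enumerate}
\item[(i)] on $[t_*,t_0]$, $\|\log F\|_{C^\alpha}\le M$ and $(\log F)'\ge1/M$;
\item[(ii)] $F(t_1)\le e^{-1/M}(1-\lambda_k)F(t_0)$ and $F(t_*)\le(1-\lambda_k)F(t_1)$.
\end{enumerate}
The first inequality in (ii) says that the window is longer than $\theta_{\lambda_k|t_0}$. The second keeps the modeled quantiles in the region covered by (i). We take $M\ge2$ so large that some $F_0$, infinitely differentiable on $[t_*,t_0]$ and with $F_0(t_0)\le1/2$, satisfies (i) and (ii) strictly. A power $F_0(t)=(t/t_0)^b/2$ on $[0,t_0]$ with large $b$ will do.

Two distributions are compared at the modeled levels, and at all levels up to $\lambda_k$, by
\[
D(F,\tilde F)=\max_{j\le k}\sup_{t\in\cW}\left|\log\frac{\theta_{\lambda_j|t}(F)}{\theta_{\lambda_j|t}(\tilde F)}\right|,
\qquad
\ell(F,\tilde F)=\sup_{0<\lambda\le\lambda_k}\big|\theta_{\lambda|t_0}(F)-\theta_{\lambda|t_0}(\tilde F)\big| .
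\]

We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=I(T\le C)$. Write $F_x$ for the distribution function of $T$ given $X=x$, and $G(t)=P(C\ge t)$. The model of Balmert et al.\ (2020) is
\begin{equation}\label{eq:linear}
\log\theta_{\lambda|t}(F_x)=\beta_{\lambda|t}'(1,x')' .
\end{equation}
For $0<\gamma\le1$, let $\cP$ be the class of laws such that
\begin{enumerate}
\item[(iii)] $X$ has a density on $[0,1]^d$ with values in $[1/M,M]$, $C$ is independent of $(T,X)$, and $P(Y\ge t_0)\ge1/M$;
\item[(iv)] $F_x\in\cF$ and $D(F_x,F_{\tilde x})\le M|x-\tilde x|^\gamma$ for all $x,\tilde x$.
\end{enumerate}
The bound in (iv) holds with $\gamma=1$ if \eqref{eq:linear} holds at the $k$ levels throughout $\cW$, with slope vectors of norm at most $M$. Like \eqref{eq:linear}, it restricts the covariate effect only through the modeled levels. In particular $F_x(t_0)$ need not be continuous in $x$. The target is the process $\lambda\mapsto\theta_{\lambda|t_0}(F_{x_0})$ at a fixed $x_0\in[0,1]^d$.

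Put $a_j=-\log(1-\lambda_j)$ and $a=a_1$. For $F\in\cF$, let $H_F=F/F(t_0)$ and $S_F=-\log H_F(t_1)$, and let $\phi_F$ be the inverse of $-\log H_F$. Then $a_k+1/M\le S_F\le2M$. The function $\phi_F$ is defined on $[0,S_F+a_k]$, has bounded $C^\alpha$ norm, and satisfies $1/M\le-\phi_F'\le M$. It turns the quantile relation into a translation:
\begin{equation}\label{eq:shift}
t=\phi_F(s)\quad\Longrightarrow\quad t-\theta_{\lambda_j|t}(F)=\phi_F(s+a_j).
\end{equation}
A perturbation of $\log F$ that oscillates $m$ times per length $a$ in $s$ is invisible at level $\lambda_1$. It is nearly invisible at all the modeled levels if the \emph{small divisor}
\[
\delta_m=\max_{j\le k}\langle ma_j/a\rangle
\]
is small, where $\langle\cdot\rangle$ is the distance to the nearest integer. We have $\delta_m\le1/2$ and $\delta_{m-m'}\le\delta_m+\delta_{m'}$. Let
\[
\nu=\limsup_{m\to\infty}\frac{\log(1/\delta_m)}{\log m},
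\qquad r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}(a_1,\dots,a_k).
\]
If the $\lambda_j$ are rational and $r\ge2$, then $\nu<\infty$ by the lower bound for linear forms in logarithms (Baker, 1975, Theorem 3.1).

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the positive constant $c$, may change from line to line. They depend only on the levels, $\alpha,\gamma,d,M$, the three times and $F_0$.

\section{Stability and Estimation}

With the convention $1/0=\infty$, define
\[
\omega(\epsilon)=\max_{m\ge1}\min\Big\{m^{-\alpha},\frac{\epsilon}{\delta_m}\Big\},
\qquad
\psi_n=\max_{m\ge1}\min\Big\{m^{-\alpha},\big(n^{\gamma}m^{2\gamma}\delta_m^{d}\big)^{-1/(2\gamma+d)}\Big\}.
\]

\begin{theorem}\label{th:stab}
Let $\alpha>1$ and let $\cF$ be defined by (i) and (ii). For every finite set of levels and all $0<\epsilon\le1$,
\[
\sup\{\ell(F,\tilde F):\ F,\tilde F\in\cF,\ D(F,\tilde F)\le\epsilon\}\asymp\omega(\epsilon).
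\]
\end{theorem}

Thus estimates of the modeled curves with uniform error $\epsilon$ give the other levels with error of order $\omega(\epsilon)$, and this accuracy alone guarantees no more.

To estimate the curves, we localize the weights $\hat w_i=I(Y_i\le t_0,\Delta_i=1)/\hat G(Y_i)$ of Balmert et al.\ (2020), where $\hat G$ is the Kaplan--Meier estimator of $G$. Let
\[
\hat H_h(t)=\frac{\sum_i\hat w_iI(|X_i-x_0|\le h,\ Y_i\le t)}{\sum_i\hat w_iI(|X_i-x_0|\le h)},
\qquad
H_h(t)=P(T\le t\mid T\le t_0,\ |X-x_0|\le h),
\]
with $0/0=0$. The quantile curves of the mixture $H_h$ lie between those of its components, and $\hat H_h$ has stochastic error of order $(nh^d)^{-1/2}$. So $h=n^{-1/(2\gamma+d)}$ gives the modeled curves at the usual rate $n^{-\gamma/(2\gamma+d)}$ (Stone, 1980). Theorem~\ref{th:stab} then gives only $\omega(n^{-\gamma/(2\gamma+d)})$ at the other levels. This can be improved, because an oscillation of $F$ with frequency $m$ is $m$ times larger in the density. The components that the curves conceal can therefore be estimated from fewer observations, lying closer to $x_0$.

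Suppose $\nu<\infty$ and $n$ is large. The estimator uses one bandwidth for each size of small divisor. Let $m_*$ be the largest integer with $m_*^{-\alpha}>\psi_n$, let $L=\sqrt{\log n}$, and let $J$ be the least integer with $2^{-J}L\le\min_{1\le m\le m_*}\delta_m$. The bandwidths are
\[
h_l=(2^{1-l}L\psi_n)^{1/\gamma},\qquad0\le l<J .
\]
We need three linear operators.

\emph{Periodization.} Fix a smooth $\chi\ge0$ with compact support in $(0,a+1/M)$ and $\sum_{p\in\mathbb Z}\chi(s+pa)=1$. Put $\Pi v(s)=\sum_p(\chi v)(s+pa)$. This function has period $a$. We write $c_m(V)$ for the coefficient of $e^{2\pi\mathrm ims/a}$ in the Fourier series of a function $V$ of period $a$.

\emph{Averaging along chains.} For an integer $N\ge0$, let $B_2,\dots,B_k$ be independent, each distributed as $\mathrm{Bin}(2N^2,1/2)-N^2$. Put $\cA_NV(s)=E\,V(s+\sum_jB_ja_j)$. With $N_0=0$ and $N_l=2^l$ for $l\ge1$, put $\cD_l=\cA_{N_l}-\cA_{N_{l+1}}$.

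\emph{Smoothing.} Let $Q$ multiply $c_m$ by $q(m/m_*)$. Here $q$ is a fixed smooth even function with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$.

Given a pilot estimate $\tilde F\in\cF$ and a function $g$ on $\cW$, write $\cT g(s)=e^sg(\phi_{\tilde F}(s))$ for $0\le s\le S_{\tilde F}$. One updating step computes
\begin{equation}\label{eq:update}
\hat v=(\Id-\Pi)\cT\hat H_{h_0}+\sum_{l=0}^{J-1}Q\cD_l\Pi\cT\hat H_{h_l},
\qquad
\check H(\phi_{\tilde F}(s))=e^{-s}\{1+\hat v(s)-\hat v(0)\}.
\end{equation}
The new pilot is an $F\in\cF$ that minimizes $\sup_\cW|H_F-\check H|$ to within $1/n$, chosen from a fixed countable dense subset. We split the sample into $R$ parts of size $\lfloor n/R\rfloor$, start from $F_0$, and perform one step with each part, computing $\hat G$ within that part. The last pilot is the estimator $\hat F$.

\begin{theorem}\label{th:minimax}
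Let $\alpha>1$ and $0<\gamma\le1$, and let $\cP$ be defined by (i)--(iv).
\begin{enumerate}
\item For every finite set of levels, every $n$ and every estimator $(\hat\theta_\lambda)$,
\[
\sup_{P\in\cP}P\Big\{\sup_{0<\lambda\le\lambda_k}|\hat\theta_\lambda-\theta_{\lambda|t_0}(F_{x_0})|\ge c\psi_n\Big\}\ge\frac14 .
\]
This remains true when the law of $X$, the law of $C$ and the function $x\mapsto F_x(t_0)$ are known.
\item If $\nu<\infty$ and $R$ is a sufficiently large constant, then uniformly over $\cP$,
\[
\ell(\hat F,F_{x_0})=O_P\{\psi_n(\log n)^2\}.
\]
\end{enumerate}
\end{theorem}

The two bounds agree within $(\log n)^2$ at every large sample size, including when $\psi_n$ does not behave like a power of $n$. We prove the lower bounds of both theorems in Appendix A, the upper bound of Theorem~\ref{th:stab} in Appendix B, and that of Theorem~\ref{th:minimax} in Appendix C.

\section{Choice of Quantile Levels}

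The rates become explicit in terms of
\[
\rho(\nu)=\frac{\gamma}{2\gamma+d+(\nu d-2\gamma)_+/\alpha}.
\]

\begin{corollary}\label{cor}
Let $\alpha>1$ and $0<\gamma\le1$.
\begin{enumerate}
\item If $\nu<\infty$, then
\[
\liminf_{\epsilon\to0}\frac{\log\omega(\epsilon)}{\log\epsilon}=\frac{\alpha}{\alpha+\nu},
\qquad
\liminf_{n\to\infty}\frac{\log(1/\psi_n)}{\log n}=\rho(\nu).
\]
\item If $r=1$, neither $\omega(\epsilon)$ nor $\psi_n$ tends to zero. If $r\ge2$ and $\nu_0=1/(r-1)$, then $\omega(\epsilon)\gtrsim\epsilon^{\alpha/(\alpha+\nu_0)}$ and $\psi_n\gtrsim n^{-\rho(\nu_0)}$ for all $\epsilon\le1$ and all $n$.
\item Let $k\ge2$. If $a_j=2^{(j-1)/k}a_1$, then $r=k$ and both bounds in part 2 are attained up to constants. For almost every set of $k$ levels, $\nu=1/(k-1)$.
\end{enumerate}
\end{corollary}

Since $r\le k$, some set of $k$ levels gives the usual exponent $\gamma/(2\gamma+d)$ if and only if
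\[
k\ge1+\frac{d}{2\gamma},
\]
and then almost every set does. In contrast, $\omega(\epsilon)/\epsilon\to\infty$ for every finite set of levels.

Equally spaced levels are wasteful. For $\lambda_j=j/K$, $1\le j<K$, the $a_j$ span the same rational space as $\log2,\dots,\log K$. So $r$ is the number of primes not exceeding $K$. It is $2$ for the quartiles, $4$ for the deciles and $25$ for the percentiles. Table 1 shows that five well-chosen levels can give a better exponent than the nine deciles.

\begin{table}[ht]
\centering
\caption{Exponent of $\epsilon$ in Theorem~\ref{th:stab} and of $1/n$ in Theorem~\ref{th:minimax}, for $\alpha=2$ and $\gamma=1$. The algebraic levels are those of Corollary~\ref{cor}, part 3.}
\medskip
\begin{tabular}{lcccccc}
\toprule
Levels & $k$ & $r$ & Stability & $d=2$ & $d=4$ & $d=8$\\
\midrule
Median & 1 & 1 & $0$ & $0$ & $0$ & $0$\\
Quartiles & 3 & 2 & $\le2/3$ & $\le1/4$ & $\le1/7$ & $\le1/13$\\
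Deciles & 9 & 4 & $\le6/7$ & $\le1/4$ & $\le1/6$ & $\le3/31$\\
Algebraic & 2 & 2 & $2/3$ & $1/4$ & $1/7$ & $1/13$\\
Algebraic & 5 & 5 & $8/9$ & $1/4$ & $1/6$ & $1/10$\\
\midrule
Usual exponent & & & $1$ & $1/4$ & $1/6$ & $1/10$\\
\bottomrule
\end{tabular}
\end{table}

\section{Application}

Balmert et al.\ (2020) fit the three quartiles to a breast cancer trial, first with nodal status alone and then with age and tumor size added. We consider what the theorems say about this design; we do not reanalyze the data.

For the quartiles, $a_3=2a_2$ and $a_2/a_1=1/(2-\log_23)$. Thus $\delta_m\asymp\langle ma_2/a_1\rangle$. The irrationality exponent is invariant under invertible fractional linear maps with integer coefficients, so $\nu=\mu-1$, where $\mu$ is the irrationality exponent of $\log_23$. It satisfies $2\le\mu<\infty$. To our knowledge its value is unknown.

With one binary covariate, model \eqref{eq:linear} holds exactly, and $D$ is the largest absolute group coefficient over the quartiles and the horizons. By Theorem~\ref{th:stab} and Corollary~\ref{cor}, there are two groups in $\cF$ for which all these coefficients are at most $n^{-1/2}$, while the coefficient at some other level is at least $cn^{-\alpha/(2\alpha+2)}$ in absolute value. Root-$n$ agreement at the quartiles therefore does not imply root-$n$ agreement of the quantile processes.

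Within a nodal group, age and tumor size give $d=2$. If the quartile curves are Lipschitz in these covariates and (i)--(iii) hold, the minimax exponent is
\[
\frac{1}{4+2(\mu-2)/\alpha}.
\]
It equals the usual value $1/4$ if and only if $\mu=2$. With three or more continuous covariates, the quartiles lose a power of $n$ whatever the value of $\mu$.

The window also matters. For two levels, the following example shows that the first inequality in (ii) is sharp apart from its margin $e^{-1/M}$. The threshold is of the type found by Fine and Wilf (1965) for functions with two periods.

\begin{proposition}\label{prop}
Let the levels be the quartiles, or let $k=2$ with $a_2/a_1$ irrational. Suppose $F$ is infinitely differentiable on $[t_*,t_0]$, satisfies (i) and the second inequality of (ii) strictly, and has $t_0-t_1<\theta_{\lambda_2|t_0}(F)$. Then some $\tilde F$ with the same properties has $D(F,\tilde F)=0$ and $\ell(F,\tilde F)>0$.
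\end{proposition}

The trial analysis uses horizons from 15 to 25 years. Its estimated median lost lifespan at 25 years is $e^{2.81}\approx16.6$ years for node-negative patients, which exceeds the length of that window. For a smooth distribution with this median, even the exact quartile curves over the whole window would not determine the other levels.

\section{Conclusions}

For smooth distributions and a long enough window, finitely many quantile inactivity curves determine the remaining levels exactly when $r\ge2$. The error is always amplified, by the amount given in Theorem~\ref{th:stab}. In H\"older regression the raw data can offset the amplification, and for $\nu<\infty$ they do so fully, at the level of exponents, exactly when $\nu\le2\gamma/d$.

The lower bound of Theorem~\ref{th:minimax} is for the H\"older class. We do not claim it for the submodel in which \eqref{eq:linear} holds exactly with continuous covariates. The estimator uses $\alpha$, $\gamma$ and $M$, and we have not determined whether its logarithmic factor is necessary. Adaptation and the case $\gamma>1$ are left open.

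\begin{center}{\bf Appendix A: Lower Bounds}\end{center}

Let $\sigma=-\log H_{F_0}$ on $[t_*,t_0]$, extended continuously by a constant on each side. For an integer $m\ge1$ and $\kappa=2\pi m/a$, define
\[
F^A(t)=F_0(t)\exp\{A\sin\kappa\sigma(t)\}.
\]

\begin{lemma}\label{lem:pert}
There is $c_0>0$ such that for all $m\ge1$ and $A,A'\in[0,c_0m^{-\alpha}]$ we have $F^A\in\cF$, $F^A=F_0$ on $[t_0,\infty)$, and
\[
\Big|\frac{dF^A}{dF_0}-1\Big|\lesssim Am,\qquad
\ell(F^A,F_0)\ge A/M,\qquad
D(F^A,F^{A'})\lesssim\delta_m|A-A'| .
\]
\end{lemma}

\begin{proof}
Take $c_0$ so small that $A\kappa\le1/2$. On $[t_*,t_0]$ the likelihood ratio is $e^{A\sin\kappa\sigma}(1-A\kappa\cos\kappa\sigma)$. It is the constant $e^{A\sin\kappa\sigma(t_*)}$ before $t_*$, and it is $1$ after $t_0$. So $F^A$ is a distribution function and the first bound holds. The $C^\alpha$ norm of $A\sin\kappa\sigma$ on $[t_*,t_0]$ is $O(Am^\alpha)$. Since $F_0$ satisfies (i) and (ii) strictly, $F^A\in\cF$ for small $c_0$.

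We have $-\log H_{F^A}=\sigma-A\sin\kappa\sigma$. At $y=a/(4m)$ this gives $\phi_{F^A}(y-A)=\phi_{F_0}(y)$, which differs from $\phi_{F_0}(y-A)$ by at least $A/M$. As $0<y-A\le a_k$, the second bound follows.

Fix $t\in\cW$ and $j$. Put $z=\sigma(t)$, $y=\sigma\{t-\theta_{\lambda_j|t}(F^A)\}$ and $b=\sin\kappa y-\sin\kappa z$. By \eqref{eq:shift}, $y-z-a_j=Ab$. Hence $|b|\le2\pi\delta_m+A\kappa|b|$, so $|b|\le4\pi\delta_m$. Implicit differentiation gives
\[
\Big|\frac{\partial y}{\partial A}\Big|=\frac{|b|}{1-A\kappa\cos\kappa y}\le8\pi\delta_m .
\]
The third bound follows, because $\phi_{F_0}$ is Lipschitz and $\theta_{\lambda_j|t}\ge a/M$ on $\cF$.
\end{proof}

For Theorem~\ref{th:stab}, let $m$ attain the maximum in $\omega(\epsilon)$ and take $A=c\omega(\epsilon)$. Then $A\le cm^{-\alpha}$ and $A\delta_m\le c\epsilon$. For small $c$, the pair $F_0,F^A$ gives the lower bound.

For Theorem~\ref{th:minimax}, let $m$ attain the maximum in $\psi_n$ and put $h=(nm^2\psi_n^2)^{-1/d}$. The definition of $\psi_n$ gives $\psi_n\le m^{-\alpha}$ and $\psi_n\delta_m\le h^\gamma$. Let $P_0$ have $F_x=F_0$ for all $x$, with laws of $X$ and $C$ that satisfy (iii). Let $P_1$ have the same laws of $X$ and $C$, and
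\[
F_x=F^{A(x)},\qquad A(x)=c\psi_n(1-|x-x_0|/h)_+ .
\]
By Lemma~\ref{lem:pert},
\[
D(F_x,F_{\tilde x})\lesssim c\psi_n\delta_mh^{-\gamma}|x-\tilde x|^\gamma\le c|x-\tilde x|^\gamma .
\]
So $P_1\in\cP$ for small $c$, and both laws have $F_x(t_0)=F_0(t_0)$. The $\chi^2$ divergence between the two laws of $(T,C,X)$ is $O(c^2\psi_n^2m^2h^d)=O(c^2/n)$. For small $c$, the laws of the samples are therefore within $1/2$ in total variation, and censoring cannot increase this distance. The two targets are at least $c\psi_n/M$ apart. Every estimator thus has error at least $c\psi_n/(2M)$ with probability at least $1/4$ under one of the two laws. \qed

\begin{center}{\bf Appendix B: Upper Bound for the Stability Modulus}\end{center}

Write $\|\cdot\|$ for the sup norm. If $k=1$, then $\omega\equiv1$ and there is nothing to prove, so let $k\ge2$. The operator $\cA_N$ is a contraction in sup norm. It multiplies $c_m$ by
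\begin{equation}\label{eq:mult}
K_N(m)=\prod_{j=2}^k\cos^{2N^2}(\pi ma_j/a),\qquad0\le K_N(m)\le\exp(-\pi^2N^2\delta_m^2).
\end{equation}
The derivative of $H_F$ is bounded below on $\cW$. So for $F,\tilde F\in\cF$,
\begin{equation}\label{eq:inverse}
\ell(F,\tilde F)\le\sup_{0\le s\le a_k+1/M}|\phi_F(s)-\phi_{\tilde F}(s)|\lesssim\|H_F-H_{\tilde F}\|_\cW .
\end{equation}
The upper bound in Theorem~\ref{th:stab} follows from \eqref{eq:inverse} and part (b) of the next lemma.

\begin{lemma}\label{lem:circle}
Let $F\in\cF$ and $0<\epsilon\le1$. Let $\bar H$ be a mixture of functions $H_{\tilde F}$ with $\tilde F\in\cF$ and $D(F,\tilde F)\le\epsilon$. Put $u(s)=e^s\bar H(\phi_F(s))-1$ and $U=\Pi u$. Then
\begin{enumerate}
\item[(a)] $|u-U|\lesssim\epsilon$ on $[0,S_F]$, and $\|U-\cA_NU\|\lesssim N\epsilon$ for all $N\ge0$;
\item[(b)] $\|\bar H-H_F\|_\cW\lesssim\omega(\epsilon)$ and $\|(\bar H-H_F)'\|_\cW\lesssim\omega(\epsilon)^{1-1/\alpha}$.
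\end{enumerate}
\end{lemma}

\begin{proof}
(a) By linearity we may take $\bar H=H_{\tilde F}$. For $s\in[0,S_F]$ and $t=\phi_F(s)$, \eqref{eq:shift} gives
\[
u(s+a_j)-u(s)=e^{s+a_j}\big[H_{\tilde F}\{t-\theta_{\lambda_j|t}(F)\}-H_{\tilde F}\{t-\theta_{\lambda_j|t}(\tilde F)\}\big]=O(\epsilon),
\]
since both arguments lie in $[t_*,t_0]$. Taking $j=1$ shows that the values of $u$ at two points of $[0,S_F+a]$ that are congruent modulo $a$ differ by $O(\epsilon)$. The value $U(s)$ is an average of values of $u$ at such points, so $|u-U|\lesssim\epsilon$ on $[0,S_F+a]$. For $s\in[0,a]$ we have $s+a_j\le S_F+a$. Using the display again, and periodicity,
\begin{equation}\label{eq:almost}
\|U(\cdot+a_j)-U\|\lesssim\epsilon,\qquad j\le k .
\end{equation}
The second claim follows from \eqref{eq:almost} and $E|B_j|\le N$.

(b) Write $\omega=\omega(\epsilon)$, and note that $\epsilon\le\omega\le1$. The $C^\alpha$ norm of $U$ is bounded, so $|c_m(U)|\lesssim|m|^{-\alpha}$ for $m\ne0$. By \eqref{eq:almost}, $|c_m(U)|\lesssim\epsilon/\delta_m$. Hence
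\[
|c_m(U)|\lesssim\min(\omega,|m|^{-\alpha}),\qquad m\ne0 .
\]
Take $N=\lceil2\omega/\epsilon\rceil$. Divide the torus $(\mathbb R/\mathbb Z)^{k-1}$ into $N^{k-1}$ cubes of side $1/N$, and assign $m$ to the cube that contains $(ma_j/a)_{j\ge2}$. If $m\ne m'$ share a cube, then $\epsilon/\delta_{m-m'}\ge N\epsilon>\omega$. The definition of $\omega$ then forces $|m-m'|\ge\omega^{-1/\alpha}$. Since $\alpha>1$, the nonzero $m$ in any one cube satisfy
\[
\sum|c_m(U)|\lesssim\omega+\sum_{p\ge1}(p\,\omega^{-1/\alpha})^{-\alpha}\lesssim\omega .
\]
At most $(2p+2)^{k-1}$ cubes lie at sup-distance $p/N$ from the origin, and $K_N\le e^{-\pi^2p^2}$ on them by \eqref{eq:mult}. Summing over the cubes gives $\|\cA_NU-c_0(U)\|\lesssim\omega$. By (a), $|u-c_0(U)|\lesssim N\epsilon+\omega\lesssim\omega$ on $[0,S_F]$. Since $u(0)=0$, we get $|u|\lesssim\omega$ there, which is the first claim. The second follows from the interpolation inequality $\|g'\|\lesssim\|g\|^{1-1/\alpha}\|g\|_{C^\alpha}^{1/\alpha}$ on $\cW$.
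\end{proof}

\begin{center}{\bf Appendix C: Rate of Convergence of $\hat F$}\end{center}

Write $\psi=\psi_n$, $F=F_{x_0}$ and $H=H_F$, and let $n$ be large. All bounds are uniform over $\cP$. Constants may depend on $R$, but exponents of $n$ do not.

\medskip\noindent\emph{Bandwidths.} Taking $m=1$ shows that $\psi\ge n^{-1/2}$. By part 1 of Corollary~\ref{cor}, whose proof uses only the definitions, $\psi\le n^{-c}$ and $\omega(\epsilon)\lesssim\epsilon^c$. For $1\le m\le m_*$ we have $m^{-\alpha}>\psi$, so the second term in the minimum defining $\psi$ is at most $\psi$. Equivalently,
\begin{equation}\label{eq:key}
n(\psi\delta_m)^{d/\gamma}\ge(m\psi)^{-2},\qquad1\le m\le m_* .
\end{equation}
The right side is at least $\psi^{-2(1-1/\alpha)}\ge n^c$. Hence $\delta_m\ge n^{-\gamma/d}$ in this range, and $1\le J\lesssim\log n$.

For $l<J$, the set
\[
\cM_l=\{m:0<|m|\le m_*,\ \delta_m\le2^{-l}L\}
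\]
is nonempty. Let $m_l$ be the least positive integer with $\delta_{m_l}\le2^{1-l}L$. Then $m_l\le m_*$ and $m_0=1$. Distinct points of $\cM_l\cup\{0\}$ are at least $m_l$ apart, by subadditivity of $\delta$. Together with \eqref{eq:key}, this gives
\begin{equation}\label{eq:band}
\sum_{m\in\cM_l}\frac1{|m|}\lesssim\frac{\log n}{m_l},\qquad
nh_l^d\ge(m_l\psi)^{-2}\ge n^c,\qquad h_l\le n^{-c}.
\end{equation}
We use the standard bounds $\|QV\|\lesssim\|V\|$ and $\|V-QV\|\lesssim m_*^{-\alpha}\|V\|_{C^\alpha}$ for a smooth Fourier cutoff.

Consider one step. Condition on the pilot $\tilde F$, which is independent of the current part of the sample, and put $\eta=\|H_{\tilde F}-H\|_\cW$ and $v=\cT H$. Since $v(0)=1$, the error $\|\check H-H\|_\cW$ is at most twice the sup distance from $\hat v-v$ to the constants. Formula \eqref{eq:update} for $\hat v$ is linear in the $\hat H_{h_l}$. We split each of them as $H+(H_{h_l}-H)+(\hat H_{h_l}-H_{h_l})$.

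\medskip\noindent\emph{Approximation error.} Replacing every $\hat H_{h_l}$ by $H$ gives, by telescoping,
\[
v-(\Id-Q)\Pi v-Q\cA_{N_J}\Pi v .
\]
The second term is $O(m_*^{-\alpha})=O(\psi)$, because $\Pi v$ has bounded $C^\alpha$ norm. For $0<|m|\le m_*$ we have $N_J\delta_m\ge L$, so $K_{N_J}(m)\le n^{-9}$ by \eqref{eq:mult}. The third term is therefore a constant plus $O(m_*n^{-9})=O(\psi)$.

\medskip\noindent\emph{Bias.} Put
\[
u_l=\cT(H_{h_l}-H),\qquad u_l^*(s)=e^s(H_{h_l}-H)(\phi_F(s)).
\]
The function $H_{h_l}$ is a mixture of the $H_{F_x}$ with $|x-x_0|\le h_l$. So Lemma~\ref{lem:circle} applies to $u_l^*$ with $\epsilon=Mh_l^\gamma=2^{1-l}ML\psi$. Part (a) gives
\[
\|\cD_l\Pi u_l^*\|\lesssim2^lh_l^\gamma\lesssim L\psi,
\qquad
|(\Id-\Pi)u_0^*|\lesssim L\psi\quad\text{on }[0,S_F].
\]
Part (b) shows that $H_{h_l}-H$ and its derivative are $O(n^{-c})$ on $\cW$. The support of $\chi$ lies in $[0,a_k+1/M]$, so \eqref{eq:inverse} yields $\|\Pi u_l-\Pi u_l^*\|\lesssim n^{-c}\eta$. As $\cD_l$ has norm at most $2$,
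\[
\|Q\cD_l\Pi u_l\|\lesssim L\psi+n^{-c}\eta .
\]
For the first term of \eqref{eq:update}, take $s\in[0,S_{\tilde F}]$ and put $s^*=-\log H(\phi_{\tilde F}(s))\in[0,S_F]$. Then $|s-s^*|\lesssim\eta$ and $u_0(s)=e^{s-s^*}u_0^*(s^*)$. Both $\sup_{[0,S_F]}|u_0^*|$ and the Lipschitz constant of $\Pi u_0^*$ are $O(n^{-c})$. Hence
\[
(\Id-\Pi)u_0(s)=(\Id-\Pi)u_0^*(s^*)+O(n^{-c}\eta)=O(L\psi+n^{-c}\eta).
\]
The total bias is $O\{(L\psi+n^{-c}\eta)\log n\}$.

\medskip\noindent\emph{Stochastic error.} We apply the inequality of Bitouz\'e et al.\ (1999) with the roles of $T$ and $C$ exchanged. For a sample of size $n'$ and an absolute constant $b$, it states that
\[
P\Big\{\sqrt{n'}\sup_tP(T>t)\,|\hat G(t)-G(t)|>y\Big\}\le2.5\,e^{-2y^2+by}.
\]
By (iii), $\sup_{t\le t_0}|\hat G/G-1|=O_P(n^{-1/2})$. Replacing $\hat G$ by $G$ thus changes all the $\hat H_h$ by $O_P(n^{-1/2})$ in sup norm, simultaneously in $h$. It changes $\hat v$ by $O_P(n^{-1/2}\log n)$. We may therefore use the weights $w_i=I(Y_i\le t_0,\Delta_i=1)/G(Y_i)\le M$.

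Let $n'=\lfloor n/R\rfloor$ and $p_h=P(T\le t_0,|X-x_0|\le h)\asymp h^d$. Let $\hat p_h$ be the average of the variables $w_iI(|X_i-x_0|\le h)$, which have mean $p_h$. Then $\hat H_h-H_h=(p_h/\hat p_h)\xi_h$, where
\[
\xi_h(t)=\frac1{n'p_h}\sum_{i=1}^{n'}w_iI(|X_i-x_0|\le h)\{I(Y_i\le t)-H_h(t)\}.
\]
By Chebyshev's inequality and \eqref{eq:band}, $\max_lp_{h_l}/\hat p_{h_l}\le2$ with probability $1-O(n^{-c}\log n)$.

The summands of $\xi_h$ are independent and centered. The maximal inequality for a Vapnik--Chervonenkis class with an envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives $E\|\xi_h\|\lesssim(nh^d)^{-1/2}$. Since $m_0=1$, \eqref{eq:band} yields $E\|(\Id-\Pi)\cT\xi_{h_0}\|\lesssim\psi$.

As a function of $t$, each summand has sup norm and total variation at most $2w_iI(|X_i-x_0|\le h)$. Up to a constant factor, these bounds survive the monotone change of variable $\phi_{\tilde F}$ and multiplication by $e^s\chi(s)$. The Fourier coefficients of a function of bounded variation are $O(1/|m|)$, so a variance calculation gives
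\[
E|c_m(\Pi\cT\xi_h)|\lesssim|m|^{-1}(nh^d)^{-1/2},\qquad m\ne0 .
\]
The multiplier of $Q\cD_l$ lies in $[0,1]$ and vanishes for $m=0$ and for $|m|>m_*$. At the remaining $m\notin\cM_l$ it is at most $n^{-9}$, by \eqref{eq:mult}; for $l=0$ there are no such $m$. By \eqref{eq:band},
\[
E\|Q\cD_l\Pi\cT\xi_{h_l}\|\lesssim\frac{\log n}{m_l}(nh_l^d)^{-1/2}+n^{-8}\lesssim\psi\log n .
\]
Summing over $l$, the stochastic error is $O_P\{\psi(\log n)^2\}$.

\medskip\noindent\emph{Iteration.} Since $F\in\cF$, the projection step at most doubles the error and adds $1/n$. So there is $c_1>0$, not depending on $R$, such that the error of the new pilot satisfies
\[
\eta_{\rm new}\le n^{-c_1}\eta+O_P\{\psi(\log n)^2\}.
\]
Initially $\eta\le1$. After $R\ge1/(2c_1)$ steps, $\eta\le n^{-1/2}+O_P\{\psi(\log n)^2\}$. Part 2 of Theorem~\ref{th:minimax} follows from \eqref{eq:inverse}. \qed

\begin{center}{\bf Appendix D: Exponents and Short Windows}\end{center}

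\begin{proof}[Proof of Corollary~\ref{cor}]
Replace $\delta_m$ by $m^{-b}$, with $b>0$, and maximize over real $m\ge1$. Then $\omega(\epsilon)$ becomes $\epsilon^{\alpha/(\alpha+b)}$, attained at $m=\epsilon^{-1/(\alpha+b)}$. Also $\psi_n$ becomes $n^{-\rho(b)}$, attained at $m=1$ if $bd\le2\gamma$ and at $m=n^{\rho(b)/\alpha}$ otherwise.

For part 2, if $r=1$ then some $\delta_m$ is zero. If $r\ge2$, the ratios $a_j/a$ are rational combinations of $1$ and $r-1$ other numbers. Apply Dirichlet's theorem to those numbers and clear denominators. For every real $y\ge1$, this gives a positive integer $m\lesssim y$ with $\delta_m\lesssim y^{-\nu_0}$. The terms that define $\omega$ and $\psi_n$ are nonincreasing in $m$ and in $\delta_m$. Taking $y$ to be the maximizer above, with $b=\nu_0$, proves the bounds. It also shows that $\nu\ge\nu_0>0$.

For part 1, if $b>\nu$ then $\delta_m\gtrsim m^{-b}$ for all $m$, which gives the upper bounds on $\omega$ and $\psi_n$. If $0<b<\nu$, then $\delta_m\le m^{-b}$ for infinitely many $m$. Take $\epsilon=m^{-\alpha-b}$ and, when $bd>2\gamma$, $n=\lceil m^{\alpha/\rho(b)}\rceil$. This gives the reverse bounds along subsequences. When $bd\le2\gamma$, the term $m=1$ gives the reverse bound for $\psi_n$. Now let $b\to\nu$.

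For part 3, the numbers $2^{(j-1)/k}$ form a basis of a real number field of degree $k$. Such a basis is badly approximable, that is, $\delta_m\gtrsim m^{-1/(k-1)}$ (Schmidt, 1980, Chapter II). Finally, for $b>1/(k-1)$, the set of ratio vectors in a bounded region with $\delta_m\le m^{-b}$ has measure $O(m^{-b(k-1)})$, which is summable. The Borel--Cantelli lemma gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Put $S=-\log H_F(t_1)$, so that $S<a_2$. Form a graph on $[0,S+a_k]$ by joining $s$ to $s+a_j$ for all $s\in[0,S]$ and all $j$. Points outside $[0,S]$ are adjacent only to points of $[0,S]$. For the quartiles the third level adds only leaves, since $a_3=2a_2>S+a_2$.

Two distinct points of $[0,S]$ that are adjacent, or that share a neighbor outside $[0,S]$, differ by $a_1$ or by $a_2-a_1$. They are thus consecutive points of an orbit of the irrational rotation by $a_1$ on $\mathbb R/a_2\mathbb Z$. Every orbit visits the arc $(S,a_2)$ in both directions, so all components of the graph are finite.

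Choose a component that meets $(0,S)$ and contains neither $0$ nor $S$. It contains no endpoint of any interval $[a_j,a_j+S]$, so its small translates are also components. Let $g$ be the sum of identical narrow smooth bumps centered at its points. Then $g(0)=0$, $g$ is not identically zero on $[0,S]$, and $g(s+a_j)=g(s)$ for $s\in[0,S]$. For small $A>0$, put $\tilde F=F\exp\{Ag(-\log H_F)\}$ on $[t_*,t_0]$ and $\tilde F=F$ elsewhere. This is a distribution function with the required properties. By \eqref{eq:shift} it has the same modeled curves as $F$, while $\phi_{\tilde F}\ne\phi_F$ somewhere in $(0,S)$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baker, A. (1975). \emph{Transcendental Number Theory}. Cambridge University Press.
\item Balmert, L. and Jeong, J.-H. (2017). Nonparametric inference on quantile lost lifespan. \emph{Biometrics} 73, 252--259.
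\item Balmert, L. C., Li, R., Peng, L. and Jeong, J.-H. (2020). Quantile regression on inactivity time. arXiv:2004.06022.
\item Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 735--763.
\item Fine, N. J. and Wilf, H. S. (1965). Uniqueness theorems for periodic functions. \emph{Proc. Amer. Math. Soc.} 16, 109--114.
\item Gupta, R. C. and Langford, E. S. (1984). On the determination of a distribution by its median residual life function: a functional equation. \emph{J. Appl. Probab.} 21, 120--128.
\item Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. \emph{Ann. Statist.} 32, 1781--1804.
\item Jung, S.-H., Jeong, J.-H. and Bandos, H. (2009). Regression on quantile residual life. \emph{Biometrics} 65, 1203--1212.
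\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item Lin, G. D. (2009). On the characterization of life distributions by percentile residual lifetimes. \emph{Sankhy\=a A} 71, 64--72.
\item Moser, J. (1990). On commuting circle mappings and simultaneous Diophantine approximations. \emph{Math. Z.} 205, 105--121.
\item Nair, N. U. and Vineshkumar, B. (2011). Reversed percentile residual life and related concepts. \emph{J. Korean Statist. Soc.} 40, 85--92.
\item Nanda, A. K., Singh, H., Misra, N. and Paul, P. (2003). Reliability properties of reversed residual lifetime. \emph{Comm. Statist. Theory Methods} 32, 2031--2042.
\item Peng, L. and Huang, Y. (2008). Survival analysis with quantile regression models. \emph{J. Amer. Statist. Assoc.} 103, 637--649.
\item R\"ussmann, H. (1975). On optimal estimates for the solutions of linear partial differential equations of first order with constant coefficients on the torus. \emph{Lecture Notes in Physics} 38, 598--624.
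\item Schmidt, W. M. (1980). \emph{Diophantine Approximation}. Lecture Notes in Mathematics 785, Springer.
\item Song, J.-K. and Cho, G.-Y. (1995). A note on percentile residual life. \emph{Sankhy\=a A} 57, 333--335.
\item Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8, 1348--1360.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}

\end{document}
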